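# Minimax Regret for Online Kernel Selection under Bandit Feedback: Choosing a Kernel Costs Less Than Learning It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider online kernel selection with $K$ kernels, comparators of norm at most $U$, and one kernel observed per round. The best known worst-case regret is $\tilde O(U\sqrt{KT})$, which multiplies the cost of learning in one kernel by the cost of choosing among $K$. We ask whether this product is necessary. For the square loss it is not. We prove that the minimax regret against an oblivious adversary is, up to logarithmic factors,
$$U\sqrt T+\sqrt{UKT}+(U^2K)^{2/3}T^{1/3}$$
for all $U\ge1$, $K\ge2$ and $T\ge U^2K$. The lower bound holds already for i.i.d. data. The algorithm estimates the optimal loss of a kernel more accurately than it could learn in that kernel, and uses a rule under which changes of kernel pay for their own retraining. For the absolute loss we prove that the product is necessary up to a logarithmic factor.

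## 1 Introduction

An online kernel selection algorithm predicts a sequence of labels without knowing which of the kernels $\kappa_1,\dots,\kappa_K$ suits the data. Let $\mathcal H_i$ be the reproducing kernel Hilbert space (RKHS) of $\kappa_i$, and let $\mathbb H_i=\{f\in\mathcal H_i:\|f\|\le U\}$. The regret of predictions $\hat y_1,\dots,\hat y_T$ is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{i\in[K]}\min_{f\in\mathbb H_i}\sum_{t=1}^T\ell(f(x_t),y_t).$$

If all kernels are evaluated in every round, regret $\tilde O(U\sqrt T)$ is attainable for Lipschitz losses [7]. Under bandit feedback only one kernel is evaluated. Yang et al. [2] introduced the OKS algorithm for this setting. Li and Liao [1] showed that its guarantee is of order $T^{2/3}$, and proposed IOKS, whose bound has leading term $U\sqrt{KT}\ln^{2/3}T$. Corralling [3], regret balancing [4] and later methods [5, 6] lead to the same product, even for i.i.d. data.

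The bound $U\sqrt{KT}$ looks final, because it is optimal for constant $K$ and for constant $U$. These two cases do not determine the joint dependence. That dependence matters, since $U$ typically grows as a power of $T$ when the target lies outside the RKHS. The product is the cost of training each of the $K$ kernels on $T/K$ examples. We therefore ask: must a learner pay for training a kernel in order to find out how good it is?

The answer depends on the loss. For the square loss the minimax regret is $\tilde\Theta(\Psi)$, where
$$\Psi=U\sqrt T+\sqrt{UKT}+(U^2K)^{2/3}T^{1/3}=U\sqrt{KT}\left(\frac1{\sqrt K}+\frac1{\sqrt U}+\Big(\frac{U^2K}{T}\Big)^{1/6}\right).$$
In particular, bandit feedback costs only logarithmic factors when $K\le\min\{U,(T/U^2)^{1/4}\}$. For example, if $U=K=T^{1/6}$, the previous rate is $T^{3/4}$. Ours is $T^{2/3}$, which is also the rate when the best kernel is known. For the absolute loss no such improvement is possible. Table 1 summarizes the results.

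**Table 1.** Expected regret under bandit feedback for $T\ge U^2K$.

| Loss | Data | Previous results | Our results |
|---|---|---|---|
| Square | oblivious | $\tilde O(U\sqrt{KT})$, by [1, 3] with clipping | $\tilde\Theta(\Psi)$ |
| Square | i.i.d. | $\tilde O(U\sqrt{KT})$ [4, 6] | $\tilde\Theta(\Psi)$ |
| Absolute | either | $\tilde O(U\sqrt{KT})$ [1, 3] | $\tilde\Omega(U\sqrt{KT})$ |

## 2 Problem Setting

We assume $U\ge1$, $K\ge2$, $T\ge U^2K$, $\kappa_i(x,x)\le1$ and $y_t\in[-1,1]$. For smaller $T$ we have $\Psi\ge T$, a bound attained by predicting zero. Write $\phi_i(x)=\kappa_i(x,\cdot)$. The letter $C$ and the symbols $O,\Omega$ involve only absolute constants.

Except in Theorem 4, $\ell(a,y)=(a-y)^2$. Let $\mathrm{clip}(a)$ be the projection of $a$ onto $[-1,1]$, and define
$$\tilde\ell(a,y)=(a-y)^2-(|a|-1)_+^2 .$$
This function is convex in $a$, has derivative $2(\mathrm{clip}(a)-y)$, and satisfies
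$$\ell(\mathrm{clip}(a),y)\le\tilde\ell(a,y)\le\min\{\ell(a,y),\,4\max(1,|a|)\}.\tag{1}$$
We write $L_{s,t}(f)=\sum_{u=s+1}^t\ell(f(x_u),y_u)$ and $L_T=L_{0,T}$, and define $\tilde L_{s,t}$ in the same way from $\tilde\ell$.

### 2.1 Online Kernel Selection under Bandit Feedback

The examples are fixed in advance, and the learner knows $U$ and $T$. In round $t$ it selects $I_t\in[K]$, receives $\phi_{I_t}(x_t)$, predicts $\hat y_t\in\mathbb R$, and receives $y_t$.

Thus an instance is seen only through the selected kernel. This is the information from which OKS and IOKS compute their predictions and gradient steps. Some restriction of this kind is needed for lower bounds, since a learner with free access to $x_t$ has full information. We do not restrict computation on observed features.

### 2.2 Regret Bound of a Baseline Algorithm

We will use the following variant of OKS as a subroutine. It combines the exploration bonus of Exp3.P [8], implicit exploration [9] and fixed share [10].

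**Algorithm 1: $\mathcal B(P,\eta,r)$.** The inputs are a set $P$ of kernels, a rate $\eta\in(0,1]$ and a radius $r\in(0,\infty]$. Start with $p$ uniform on $P$ and all $f_i=0$. On an example $(x,y)$:

1. Draw $I\sim p$ and predict $\hat y=\mathrm{clip}(f_I(x))$.
2. Replace $f_I$ by the projection of $f_I-\frac{\eta}{p_I+\eta}(\hat y-y)\phi_I(x)$ onto the ball of radius $r$.
3. For $i\in P$, set $z_i=\frac{(\hat y-y)^2}{p_i}\mathbb I_{I=i}-\frac{8\eta}{p_i+\eta}$.
4. Replace $p_i$ by $(1-\frac1T)\frac{p_ie^{-\eta z_i/8}}{\sum_jp_je^{-\eta z_j/8}}+\frac1{T|P|}$.

**Lemma 1.** *Run $\mathcal B(P,\eta,r)$ on a fixed sequence of $m\le T$ examples, from any reachable state $(p,(f_i)_{i\in P})$. For all $i\in P$ and $f\in\mathcal H_i$ with $\|f\|\le r$,*
$$\mathbb E\sum_{t=1}^m\ell(\hat y_t,y_t)\le\sum_{t=1}^m\tilde\ell(f(x_t),y_t)+\frac{\|f-f_i\|^2+8\ln(4T|P|)}{\eta}+12\eta|P|m.$$

Taking $P=[K]$ and tuning $\eta$ recovers the bound $\tilde O(U\sqrt{KT})$.

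The following informal calculation locates the weakness of this approach. Testing every kernel on $n$ examples costs about $KU\sqrt n$. The loss incurred in these rounds reveals a kernel's optimal average loss only to within $U/\sqrt n$. Balancing $KU\sqrt n$ against $TU/\sqrt n$ gives $U\sqrt{KT}$. An accuracy of $1/\sqrt n+U^2/n$ would instead give $\Psi$. This leaves two questions.

- Is that accuracy attainable without assumptions on the data?
- Can it be used when the best kernel so far keeps changing, and each change requires retraining?

## 3 Estimating the Optimal Loss of a Kernel

Let $X$ be a random element of a separable Hilbert space, with $\|X\|\le1$, and let $Y\in[-1,1]$. Write $g(X)=\langle g,X\rangle$, $R(g)=\mathbb E\,\ell(g(X),Y)$ and $\tilde R(g)=\mathbb E\,\tilde\ell(g(X),Y)$. Let $f_\lambda$ minimize $R(g)+\lambda\|g\|^2$.

### 3.1 Algorithm

The minimum value equals $\mathbb E[Y(Y-f_\lambda(X))]$, which is linear in $f_\lambda$. A noisy but nearly unbiased estimate of $f_\lambda$ is therefore enough, and averaged stochastic gradient descent provides one [11, 12, 24].

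The remaining difficulty is that $f_\lambda(X)$ can take large values with small probability. Such values increase the estimation error, but they also increase the benefit of clipping. Step 3 measures them, and step 4 corrects for them.

**Algorithm 2.** The inputs are $n_0$ i.i.d. examples, $\lambda$ and $\delta$. Let $m$ be the least odd integer above $8\ln(8n_0/\delta)$, and let $N=\lfloor n_0/(3m)\rfloor$. Form $m$ disjoint groups of $3N$ examples.

1. In group $k$, start from $f_0=0$ and run $f_{s+1}=f_s-\frac1{33}[(f_s(X_s)-Y_s)X_s+\lambda f_s]$ on the first $2N$ examples. Let $\bar f_k$ be the average of $f_{N+1},\dots,f_{2N}$.
2. Let $S_k$ be the average of $Y(Y-\bar f_k(X))$ over the $N$ held-out examples of group $k$.
3. Let $\tilde f(x)=\mathrm{median}_k\,\bar f_k(x)$. Let $\hat\tau$ be the average of $(|\tilde f(X)|-2)_+^2$ over all $mN$ held-out examples.
4. Output $\hat v=\mathrm{median}_k\,S_k-\hat\tau/10$.

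### 3.2 Error Bound

**Theorem 1.** *There is a constant $C$ such that the following holds. Let $\delta\in(0,\frac12]$ and $C\ln^2(n_0/\delta)/n_0\le\lambda\le1$, and put $\varepsilon_0=C\sqrt{\ln(n_0/\delta)/n_0}$. With probability at least $1-\delta$,*
$$\tilde R(f_\lambda)+\frac\lambda2\|f_\lambda\|^2-\varepsilon_0\;\le\;\hat v\;\le\;\inf_g\big\{R(g)+2\lambda\|g\|^2\big\}+\varepsilon_0 .$$

For the smallest allowed $\lambda$, the estimate exceeds the best risk in the ball of radius $U$ by at most $\tilde O(1/\sqrt{n_0}+U^2/n_0)$. The left inequality says that a clipped predictor, given more training, attains the estimate.

## 4 Improved Regret Bound for the Square Loss

### 4.1 Algorithm

We call the algorithm VOKS (Value-based OKS). Let $\Lambda=\ln T$ and
$$n=\max\Big\{\frac T{UK},\Big(\frac{UT}K\Big)^{2/3}\Big\}.\tag{2}$$
Then
$$U^2\le n\le T/K,\qquad \max\{T/\sqrt n,\;TU^2/n\}\le KU\sqrt n\le\Psi.\tag{3}$$
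For sufficiently large constants $C_1,\dots,C_4$, chosen in this order, set
$$\lambda=\max\Big\{\frac{C_1\Lambda^2}n,\frac4{U\sqrt T}\Big\},\quad\varepsilon=C_2\sqrt{\frac\Lambda n},\quad D=C_3\Lambda U\sqrt n,\quad b=C_4\Lambda^2\Psi,\quad c=40b .$$
If $n<C_1\Lambda^2$, VOKS always predicts zero. Otherwise $\lambda\le1$, and it proceeds as follows.

**Round types.** Let $\rho=n/(4T)$ and $\pi=1-2K\rho\ge\frac12$. Draw i.i.d. types $\omega_1,\dots,\omega_T$ in advance. Each type $i\in[K]$ has probability $\rho$, type $0$ has probability $K\rho$, and the *main* type has probability $\pi$.

**Backup.** A copy of $\mathcal B([K],U/(K\sqrt n),U)$ plays the rounds of type $0$, and is updated only in those rounds. In every round we draw $J_t$ from its current distribution. Let $h_t$ be the prediction it would make with kernel $J_t$. This value is computed only when needed.

**Probes.** In a round of type $i$, select kernel $i$ and predict $\hat y_t=\mathrm{clip}(g_i(x_t))$. Then update
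$$g_i\leftarrow g_i-\tfrac U{\sqrt n}(\hat y_t-y_t)\phi_i(x_t),$$
where initially $g_i=0$.

For $0\le i\le K$, let $O_i(t)$ be the loss incurred in rounds of type $i$ up to time $t$. Kernel $i$ *retires* at the end of the first round $\sigma_i$ with
$$O_i(\sigma_i)>O_0(\sigma_i)/K+D.$$
We put $\sigma_i=\infty$ if there is no such round. After retirement, rounds of type $i$ select $J_t$ and predict $h_t$ instead. Retirement limits the cost of probing a poor kernel. If that kernel later turns out to be the best, the backup will compete with it.

**Scores.** Give each round of type $i\in[K]$ an independent multiplicity, distributed as $\mathrm{Poisson}(-\ln(1-\rho))$ conditioned to be positive. Give all other rounds multiplicity zero. The $T$ multiplicities are then i.i.d. Poisson. List the rounds with these multiplicities and shuffle the list. Given its length, its entries are i.i.d. uniform on $[T]$.

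For $0\le s<t\le T$, map the first $n_0=\lceil n/8\rceil$ entries $u$ of the list to $(\phi_i(x_u),y_u)$ if $s<u\le t$, and to $(0,0)$ otherwise. Let $\hat v_i(s,t)$ be the output of Algorithm 2 on this sample with $\delta=T^{-5}$. If the list is too short, let it be $0$. Define
$$v_i(s,t)=\begin{cases}\pi T\big(\hat v_i(s,t)-2\lambda U^2-\varepsilon\big)_+,&t<\sigma_i,\\ \infty,&t\ge\sigma_i.\end{cases}$$

We treat the backup as an additional kernel $0$, with $\mathcal H_0=\mathbb R$ and feature $h_t$. Selecting it means selecting $J_t$ and computing $h_t$. Its score is
$$v_0(s,t)=\pi\Big(\frac{O_0(t)-O_0(s)}{K\rho}-\varepsilon T\Big)_+ .$$
For $0\le i\le K$, put $W_i(0)=0$ and
$$W_i(t)=\max_{0\le s<t}\{W_i(s)+v_i(s,t)\}.$$
Each $W_i(t)$ is nondecreasing in $t$ and is known after round $t$.

**Main rounds.** Draw independent exponential variables $\xi_0,\dots,\xi_K$ with mean $c$. Start with an empty pool $P$ and no kernel *taxed*. The index of kernel $i$ is
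$$Z_i(t)=W_i(t)-\xi_i+c\,\mathbb I\{i\text{ is taxed}\}.$$
At $t=0$ and after every round, let the *leader* $j$ minimize the index, and do the following.

1. If $j\notin P$, add $j$ to $P$.
2. If $j$ is untaxed and $Z_j(t)+c<Z_i(t)$ for all $i\ne j$, tax $j$ permanently.
3. If either step made a change, start a fresh copy of $\mathcal B(P,U/\sqrt T,\infty)$.

The main rounds are played by the latest copy. A tax raises the smallest index by $c$ without causing any loss. We will show that these gains pay for the restarts in expectation.

### 4.2 Regret Bound

**Theorem 2.** *For every sequence of examples, VOKS satisfies*
$$\mathbb E[\mathrm{Reg}_T]=O\Big(\big(U\sqrt T+\sqrt{UKT}+(U^2K)^{2/3}T^{1/3}\big)\ln^2T\,\ln K\Big).$$

**Remark 1.** Round $t$ requires only the values $\kappa_{I_t}(x_u,x_t)$ with $u\le t$ and $I_u=I_t$. Thus VOKS, like OKS, makes at most $t$ evaluations of a single kernel. Unlike OKS, it reuses these values to evaluate several hypotheses in the same RKHS. Its arithmetic cost per round is polynomial but larger than $O(t)$.

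## 5 Lower Bounds

Both lower bounds use linear kernels on disjoint blocks of coordinates and i.i.d. examples. By averaging, they also hold for some fixed sequence.

### 5.1 Regret Bounds

**Theorem 3.** *For the square loss, there are $K$ kernels such that every algorithm has, on some i.i.d. distribution,*
$$\mathbb E[\mathrm{Reg}_T]=\Omega\big(\Psi/\ln^2(2U)\big).$$
*If $T\ge U^5K$, the bound is $\Omega(\Psi)$.*

**Theorem 4.** *Let $\ell(a,y)=|a-y|$, and let $U\ge C\ln K$ for a sufficiently large constant $C$. There are $K$ kernels such that every algorithm has, on some i.i.d. distribution,*
$$\mathbb E[\mathrm{Reg}_T]=\Omega\big(U\sqrt{KT}/\ln U\big).$$

Theorems 2 and 3 determine the minimax regret for the square loss up to logarithmic factors. Theorem 4 shows that the leading term of IOKS is nearly optimal for the class of Lipschitz losses.

### 5.2 Comparison With Previous Results

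Li and Liao [1] also give an algorithm for smooth losses, OKS++. Its worst-case bound is $U^{2/3}K^{1/3}T^{2/3}$, which is at least $U\sqrt{KT}$. Its data-dependent bound can be smaller than ours when the kernels fit the data well. The method of [5], with one client and a constant number of models per round, again multiplies the complexity of a class by $\sqrt{KT}$.

Latypov et al. [6] prove matching bounds in $K$ and $T$ for general self-learning experts. Their lower bound uses heavy-tailed bandit problems, so it does not conflict with Theorem 2. Agarwal et al. [17] allocate samples to model classes using penalized empirical risks. Cella et al. [18] extrapolate learning curves of a known parametric form, which we do not assume.

Dicker [14] and Kong and Valiant [15] showed that an optimal square loss can be estimated before a good predictor can be learned. Their guarantees assume a known covariance or a structured design and label model. Foster et al. [16] used this idea for nested, realizable contextual bandits with stochastic contexts. Theorem 1 needs only boundedness, because it targets a regularized value and allows slack for clipping.

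Our rule for main rounds builds on the perturbed leader of Kalai and Vempala [13]. Using negative regret to pay the costs of base algorithms goes back to [3]. The work [19] limits the number of distinct experts followed. There, switching among subscribed experts is free, whereas each of our restarts must be paid for.

The moment-matching arguments in Theorems 3 and 4 adapt methods from functional estimation [20, 21] and from the estimation of unseen species and entropy [22, 23].

## 6 Conclusion

For the square loss, a kernel can be assessed with fewer examples than are needed to learn in it. This lowers the minimax regret under bandit feedback from the product $U\sqrt{KT}$ to $\tilde\Theta(\Psi)$, on both i.i.d. and oblivious sequences. For the absolute loss the product remains necessary. We leave open the exact logarithmic factors, adaptive adversaries, other smooth losses, and an implementation with $O(t)$ arithmetic per round.

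---

Notation introduced in an appendix is local to it, except that Appendix E continues Appendix D.

## A Proof of Lemma 1

Let $c_{t,i}=\ell(\mathrm{clip}(f_{t,i}(x_t)),y_t)\in[0,4]$ and $a_t=\mathbb I_{I_t=i}/(p_{t,i}+\eta)$. Expand $\|f_{t+1,i}-f\|^2$, and use the convexity of $\tilde\ell$ and (1). This gives
$$a_t\big(c_{t,i}-\tilde\ell(f(x_t),y_t)\big)\le\frac{\|f_{t,i}-f\|^2-\|f_{t+1,i}-f\|^2}\eta+4\eta a_t^2.\tag{4}$$
Given the past, $\mathbb Ea_t=1-\eta/(p_{t,i}+\eta)$ and $\mathbb Ea_t^2\le1/(p_{t,i}+\eta)$. Also $c_{t,i}-\tilde\ell(f(x_t),y_t)\le4$. The two resulting error terms add up to the bonus $8\eta/(p_{t,i}+\eta)$. Hence
$$\mathbb E\sum_tz_{t,i}\le\sum_t\tilde\ell(f(x_t),y_t)+\|f-f_i\|^2/\eta.$$

Let $\beta=\eta/8$, so that $\beta z_{t,j}\ge-1$. Use $e^{-x}\le1-x+x^2$ for $x\ge-1$ and telescope $\ln p_{t,i}$. Since $p_{1,i}\ge1/(T|P|)$ and $(1-1/T)^T\ge\frac14$,
$$\sum_t\big(\langle p_t,z_t\rangle-z_{t,i}\big)\le\frac{\ln(4T|P|)}\beta+\beta\sum_t\sum_jp_{t,j}z_{t,j}^2 .$$
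Finally, $\langle p_t,z_t\rangle\ge c_{t,I_t}-8\eta|P|$ and $\mathbb E[p_{t,j}z_{t,j}^2]\le16+16\eta\le32$. Combining these inequalities proves the lemma. ∎

## B Proof of Theorem 1

Write $f=f_\lambda$, $\Sigma=\mathbb E[X\otimes X]$, $A=\Sigma+\lambda I$ and $\alpha=1/33$. Put
$$q=\lambda\|f\|^2,\quad V=R(f)+q,\quad h_a(x)=(|f(x)|-a)_+^2,\quad\tau_a=\mathbb Eh_a(X),\quad\gamma=\frac1{\lambda N}.$$
Since $Af=\mathbb E[YX]$,
$$V=\mathbb E[Y(Y-f(X))]=\mathbb EY^2-\langle f,Af\rangle.$$
It follows that $V\le1$ and $\tau_3\le\tau_1\le\mathbb Ef(X)^2\le\langle f,Af\rangle\le1$. For large $C$, the assumption on $\lambda$ gives $\alpha\lambda N\ge\ln N$ and $N^{-1/2}\le\sqrt\gamma\le1/150$.

### B.1 Analyzing the iterates

Fix a group. Let $f+e_s$ be the iterates obtained from the same examples when starting at $f$, and let $\bar e$ be the average of $e_{N+1},\dots,e_{2N}$. Every step contracts distances by $1-\alpha\lambda$. Hence
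$$\|\bar f-f-\bar e\|\le e^{-\alpha\lambda N}\lambda^{-1/2}\le N^{-1/2}.\tag{5}$$
We have $e_0=0$ and $e_{s+1}=(I-\alpha A)e_s+\alpha\zeta_s$, where $\zeta_s$ is $(Y_s-f(X_s)-e_s(X_s))X_s$ minus its conditional mean. In particular $\mathbb Ee_s=0$.

Let $Q_s=\mathbb E[e_s\otimes e_s]$ and $\Gamma_s=\mathbb E[\zeta_s\otimes\zeta_s]$. Since $(Y-f(X))^2\le32+2h_3(X)$,
$$Q_{s+1}=(I-\alpha A)Q_s(I-\alpha A)+\alpha^2\Gamma_s,\qquad\Gamma_s\preceq\mathbb E\big[(32+2h_3(X)+\langle X,Q_sX\rangle)X\otimes X\big].$$
Define $M_0=0$ and
$$G_s=\mathbb E\big[(2h_3(X)+\langle X,M_sX\rangle)X\otimes X\big],\qquad M_{s+1}=(I-\alpha A)M_s(I-\alpha A)+\alpha^2G_s.$$
Because $(I-\alpha A)^2+33\alpha^2\Sigma\preceq I$, induction gives $Q_s\preceq I+M_s$ and $\Gamma_s\preceq33\Sigma+G_s$.

The recursion for $M_s$ is monotone and starts at zero, so $M_s\preceq M_{s+1}$. Therefore
$$0\le\mathrm{tr}M_{s+1}-\mathrm{tr}M_s\le-\alpha\,\mathrm{tr}(\Sigma M_s)+\alpha^2\big(2\tau_3+\mathrm{tr}(\Sigma M_s)\big).$$
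This gives $\mathrm{tr}(\Sigma M_s)\le\tau_3$, and so $\mathrm{tr}\,G_s\le3\tau_3$.

Unrolling the recursion for $e_s$,
$$\bar e=\frac1N\sum_{s=0}^{2N-1}B_sA^{-1}\zeta_s,\qquad B_s=\alpha A\sum_{u=\max(N,s)+1}^{2N}(I-\alpha A)^{u-1-s}.$$
Each $B_s$ commutes with $A$ and satisfies $0\preceq B_s\preceq I$. The $\zeta_s$ are martingale differences. Thus, for every vector $z$,
$$\mathbb E\langle z,\bar e\rangle^2\le\frac{66}N\langle z,A^{-1}z\rangle+d(z),\qquad d(z):=\frac1{N^2}\sum_s\langle B_sA^{-1}z,G_sB_sA^{-1}z\rangle.\tag{6}$$
The bounds $\mathrm{tr}\,G_s\le3\tau_3$ and $\|A^{-1}\Sigma A^{-1}\|\le1/\lambda$ imply
$$d(Af)\le6\gamma\tau_3q,\qquad\mathbb Ed(X)\le6\gamma\tau_3,\qquad d(x)\le6\gamma^2N\tau_3\quad\text{for }\|x\|\le1.\tag{7}$$

### B.2 Analyzing $S_k$

Let $S^\circ$ be $S_k$ with $\bar f_k$ replaced by $f+\bar e$. By (5), the two differ by at most $N^{-1/2}$.

Given $\bar e$, the mean of $S^\circ$ is $V-\langle Af,\bar e\rangle$. By (6) and (7), its expected conditional variance is at most $(R(f)+72\gamma)/N\le2/N$. Hence
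$$\mathbb E(S^\circ-V)^2\le68/N+6\gamma\tau_3q.$$
Apply Chebyshev's inequality in each group and Hoeffding's inequality across groups. With probability at least $1-e^{-m/8}$,
$$|\mathrm{median}_k\,S_k-V|\le18N^{-1/2}+3\sqrt\gamma\,(\tau_3+q).\tag{8}$$

### B.3 Analyzing $\hat\tau$

Fix $x$ with $\|x\|\le1$. By (5), (6) and the same median argument, with probability at least $1-e^{-m/8}$,
$$|\tilde f(x)-f(x)|\le N^{-1/2}+2\sqrt{66\gamma+d(x)}\le1+2\sqrt{d(x)}.$$
The held-out points are independent of $\tilde f$. So this holds at all of them with probability at least $1-mNe^{-m/8}$. At those points, $\hat h=(|\tilde f|-2)_+^2$ satisfies
$$\hat h\le2h_1+8d,\qquad h_3\le2\hat h+8d.$$

Let $\bar Z$ be the average of $mN$ i.i.d. copies of a variable $Z\in[0,B]$. Chernoff's bound gives, with probability at least $1-2e^{-m}$,
$$\tfrac12\mathbb EZ-B/N\le\bar Z\le2\mathbb EZ+B/N.$$
Apply this to $h_1$ and $h_3$, for which $B/N=\|f\|^2/N=\gamma q$. Apply it also to $d$, whose average is then at most $18\gamma\tau_3$ by (7). We obtain
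$$\tau_3/5-\gamma q\le\hat\tau\le5\tau_1+2\gamma q.\tag{9}$$

### B.4 Combining the bounds

The total failure probability is at most $8n_0e^{-m/8}\le\delta$. From (8), (9) and $\sqrt\gamma\le1/150$,
$$V-\tau_1-q/2-18N^{-1/2}\le\hat v\le V+q/2+18N^{-1/2}.$$
On the left, $V-\tau_1-q/2=\tilde R(f)+q/2$.

On the right, every $g$ satisfies $R(g)+\lambda\|g\|^2\ge V+\lambda\|f-g\|^2$. Together with $\frac12\|f\|^2\le\|f-g\|^2+\|g\|^2$, this gives $V+q/2\le R(g)+2\lambda\|g\|^2$. Finally, $18N^{-1/2}\le\varepsilon_0$ for large $C$. ∎

## C Proof of Theorem 2

If $n<C_1\Lambda^2$, then by (3) the regret is at most $T\le\sqrt n\,\Psi=O(\Lambda\Psi)$. Assume from now on that $n\ge C_1\Lambda^2$.

Let $g\in\mathbb H_{i^*}$ be the best comparator, and let $\sigma=\sigma_{i^*}$. Put $H(t)=\sum_{u\le t}\ell(h_u,y_u)$. Let $\mathcal M(s,t)$ be the set of main rounds in $(s,t]$. We decompose the expected loss as $\Xi_1+\Xi_2$, where $\Xi_2$ comes from the main rounds and $\Xi_1$ from the others.

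Call the types, the draws $J_t$ and the shuffled lists the *exploration variables*. They determine all $h_t$, $\sigma_i$ and $W_i(t)$. They are independent of $\xi$ and of the random seeds used by the copies of $\mathcal B$ in main rounds.

Let $\mathcal F_t$ be generated by $(\omega_u,J_u)_{u\le t}$. Each $\sigma_i$ is a stopping time, and $\omega_t$ is independent of $(\mathcal F_{t-1},h_t)$.

### C.1 Accuracy of the scores

The sample defining $\hat v_i(s,t)$ comes from a distribution with $TR=L_{s,t}$ and $T\tilde R=\tilde L_{s,t}$. For the analysis, we define $\hat v_i(s,t)$ even after retirement.

Let $f_{i,s,t}$ be the deterministic function $f_\lambda$ of this distribution. By Appendix B, $\sum_{s<u\le t}f_{i,s,t}(x_u)^2\le T$. By (1), the squares of its $\tilde\ell$-losses on $(s,t]$ sum to at most $32T$.

Let $\mathcal G$ be the event that the following hold for all $i\in[K]$ and $s<t$.

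- **(E1)** The list of kernel $i$ has at least $n_0$ entries, and $\hat v_i(s,t)$ satisfies the conclusion of Theorem 1 with $\varepsilon$ in place of $\varepsilon_0$.
- **(E2)** $\sum_{u\in\mathcal M(s,t)}\tilde\ell(f_{i,s,t}(x_u),y_u)\le\pi\tilde L_{s,t}(f_{i,s,t})+C\sqrt{T\Lambda}$.
- **(E3)** $\sum_{u\in\mathcal M(s,t)}\ell(h_u,y_u)\le\pi(H(t)-H(s))+C\sqrt{T\Lambda}$, and $|O_0(t)-K\rho H(t)|\le C\sqrt{Kn\Lambda}$.
- **(E4)** At most $n$ rounds have type $i^*$, and $\sum_{u\le t:\,\omega_u=i^*}\tilde\ell(g(x_u),y_u)\le\rho L_{0,t}(g)+CU\sqrt{n\Lambda}$.

Use Theorem 1 and the Poisson lower tail for (E1), Hoeffding's inequality for (E2), and Freedman's inequality for (E3). For (E4), use Bernstein's inequality and $\tilde\ell(g(x_u),y_u)\le4U$. A union bound gives $\mathbb P(\mathcal G)\ge1-1/T$. The event $\mathcal G$ depends only on the exploration variables.

**Lemma 2.** *On $\mathcal G$ the following hold.*

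*(a) For all $0\le i\le K$ and $s<t$, some $f\in\mathcal H_i$ satisfies*
$$\sum_{u\in\mathcal M(s,t)}\tilde\ell(f(x_u),y_u)+\frac{\sqrt T}U\|f\|^2\le v_i(s,t)+b.$$

*(b) $W_0(T)\le\pi H(T)$. If $\sigma=\infty$, then also $W_{i^*}(T)\le\pi L_T(g)$.*

*Proof.* For (a) with $i\ge1$, take $f=f_{i,s,t}$. We have $\sqrt T/U\le\pi T\lambda/2$. By (E1) and (E2), the left side is at most
$$\pi T(\hat v_i(s,t)+\varepsilon)+C\sqrt{T\Lambda}\le v_i(s,t)+2T(\lambda U^2+\varepsilon)+C\sqrt{T\Lambda}.$$
By (3), this is at most $v_i(s,t)+b$.

For $i=0$, (E3) and the choice of $C_2$ give
$$\pi(H(t)-H(s))-2\varepsilon T\le v_0(s,t)\le\pi(H(t)-H(s)).$$
Then (a) follows from (E3) by taking $f=1$, which predicts $h_u$.

If $\sigma=\infty$, (E1) gives $v_{i^*}(s,t)\le\pi L_{s,t}(g)$. The upper bounds on $v_0$ and $v_{i^*}$ are additive over consecutive intervals, which proves (b). ∎

### C.2 Analyzing $\Xi_1$

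Let $\tau\le T$ be a stopping time. Condition on $\mathcal F_\tau$ and on the future types, and apply Lemma 1 to the backup. Averaging over the future types gives
$$K\rho\,\mathbb E\big[H(T)-H(\tau)-L_{\tau,T}(g)\mid\mathcal F_\tau\big]\le\frac{K\sqrt n}U\big(4U^2+8\ln(4TK)\big)+3KU\sqrt n\le\frac{KD}2 .$$
Thus
$$\mathbb E[H(T)-H(\tau)\mid\mathcal F_\tau]\le L_{\tau,T}(g)+\frac D{2\rho}.\tag{10}$$

Fix $i\in[K]$ and let $\tau=\min\{\sigma_i,T\}$. The retirement rule gives $O_i(\tau)\le O_0(\tau)/K+D+4$. By optional stopping, $\mathbb EO_0(\tau)=K\rho\,\mathbb EH(\tau)$. The later rounds of type $i$ have expected loss $\rho\,\mathbb E[H(T)-H(\tau)]$.

So the rounds of type $i$ cost at most $\rho\,\mathbb EH(T)+D+4$ in expectation. The rounds of type $0$ cost $K\rho\,\mathbb EH(T)$. Summing and using (10) at time $0$,
$$\Xi_1\le(1-\pi)L_T(g)+K(2D+4).\tag{11}$$

### C.3 Analyzing $\Xi_2$

Fix exploration variables in $\mathcal G$, and for now fix $\xi$. Then all pools and restart times are deterministic. Let $n_{\rm pool}$ be the final size of $P$, and let $n_{\rm tax}\le n_{\rm pool}$ be the number of taxed kernels. There are at most $2n_{\rm pool}$ restarts.

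Let $M(t)$ be the smallest index after the rule has been applied at time $t$. It is finite because $W_0$ is finite. A leader is still the leader just after being taxed, and each $W_i$ is nondecreasing. Hence
$$M(0)=-\max_i\xi_i+c\,\mathbb I\{\text{tax at }0\},\qquad M(t)\ge M(t-1)+c\,\mathbb I\{\text{tax at }t\}.\tag{12}$$

Consider an epoch $(s,t]$, where $s<T$ is a restart time and $t$ is the next restart time or $T$. Let $j$ be the leader at time $t-1$. It belongs to the pool used in this epoch, and no tax is applied in $(s,t-1]$. With the convention $v_j(s,s)=0$,
$$v_j(s,t-1)\le W_j(t-1)-W_j(s)\le M(t-1)-M(s).$$
Apply Lemmas 1 and 2(a) on $(s,t-1]$, and bound the loss in round $t$ by $4$. The expected loss in the main rounds of the epoch is at most
$$M(t-1)-M(s)+b+4+8\sqrt T\ln(4T(K+1))+\frac{12U}{\sqrt T}\,n_{\rm pool}(t-s).$$
For large $C_4$, both $4+8\sqrt T\ln(4T(K+1))$ and $12U\sqrt T$ are at most $b$. Sum over epochs, using (12) and $M(T)\le\min_iW_i(T)+c$. The expected loss in all main rounds is at most
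$$\min_iW_i(T)+c+\max_i\xi_i+5b\,n_{\rm pool}-c\,n_{\rm tax}.\tag{13}$$

We now average over $\xi$. Define
$$\theta_i=\min_{0\le t\le T:\ W_i(t)<\infty}\Big[W_i(t)-\min_{j\ne i}\big(W_j(t)-\xi_j\big)\Big]\in[-\infty,\infty).$$
This quantity does not depend on $\xi_i$. Taxes raise an index by either $0$ or $c$, which has two consequences.

- If $i$ enters the pool, then $\xi_i\ge\theta_i-c$.
- If $\xi_i>\theta_i+c$, then $i$ is taxed no later than the time attaining $\theta_i$.

For an exponential variable with mean $c$, we have $\mathbb P(\xi_i>\theta+c)\ge e^{-2}\,\mathbb P(\xi_i\ge\theta-c)$ for every $\theta$. Hence $\mathbb En_{\rm tax}\ge e^{-2}\mathbb En_{\rm pool}$. Since $c=40b$, the last two terms of (13) together have nonpositive expectation. Also $\mathbb E\max_i\xi_i\le c(1+\ln(K+1))$.

Let $F=L_T(g)$ if $\sigma=\infty$, and $F=H(T)$ otherwise. By Lemma 2(b) and $\mathbb P(\mathcal G^c)\le1/T$,
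$$\Xi_2\le\pi\,\mathbb EF+c\big(2+\ln(K+1)\big)+4.\tag{14}$$

### C.4 Combining $\Xi_1$ with $\Xi_2$

It remains to bound $\mathbb EF$. Suppose that $\mathcal G$ holds and $\sigma\le T$. Inequality (4), with $a_t=1$ and $\eta=U/\sqrt n$, applies to the probes of kernel $i^*$. With (E3), (E4) and the retirement rule, it gives
$$\rho H(\sigma)+D-C\sqrt{n\Lambda}\le O_{i^*}(\sigma)\le\rho L_{0,\sigma}(g)+5U\sqrt n+CU\sqrt{n\Lambda}.$$
For large $C_3$, this implies $H(\sigma)\le L_{0,\sigma}(g)-D/(2\rho)$. By (10),
$$\mathbb EF-L_T(g)\le\mathbb E\Big[\mathbb I_{\sigma\le T}\Big(H(\sigma)-L_{0,\sigma}(g)+\frac D{2\rho}\Big)\Big]\le\Big(4T+\frac D{2\rho}\Big)\mathbb P(\mathcal G^c)\le4+\frac{2D}n.$$
Adding (11) and (14) and using (3), we obtain
$$\mathbb E[\mathrm{Reg}_T]=O(KD+c\ln K)=O(\Psi\Lambda^2\ln K).\qquad∎$$

## D Proof of Theorem 3

### D.1 A reduction to testing

Let $e_1,e_2,\dots$ be orthonormal. A *channel* $Q$ is a finitely supported distribution on $\{\pm e_j\}$. Given channels $Q_1,\dots,Q_K$, draw a uniform sign $y$ and independent vectors $v^i\sim Q_i$. Set
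$$x=(x^1,\dots,x^K)=(yv^1,\dots,yv^K),\qquad\kappa_i(x,x')=\langle x^i,x'^i\rangle.$$
Define, with $0/0=0$,
$$w(Q)_j=\frac{Q(e_j)-Q(-e_j)}{Q(e_j)+Q(-e_j)},\qquad r(Q)=1-\sum_jQ(\{\pm e_j\})\,w(Q)_j^2.$$
Then $\mathbb E[y\mid x^i]=\langle w(Q_i),x^i\rangle$, and this predictor has risk $r(Q_i)$. If $\|w(Q_i)\|\le U$ for all $i$, then
$$\mathbb E[\mathrm{Reg}_T]\ge\mathbb E\sum_t\Big[r(Q_{I_t})-\min_ir(Q_i)\Big]+\mathbb E\sum_t\big(\hat y_t-\langle w(Q_{I_t}),x_t^{I_t}\rangle\big)^2.\tag{15}$$
Both sums are nonnegative.

We may assume that the $s$-th selection of kernel $i$ reads the $s$-th entry of an i.i.d. stack drawn from $Q_i$. Let $N_i$ be the number of selections of kernel $i$. The event $\{N_i\ge n\}$ depends on that stack only through its first $n$ entries.

**Lemma 3.** *Let $n$ be an integer with $U^2\le n\le T/2+1$. Let $\Pi_0,\Pi_1$ be priors on channels with $\|w\|^2\le U^2/2$. Suppose that $r(Q)\ge r(Q')+\Delta$ for all $Q$ in the support of $\Pi_0$ and $Q'$ in the support of $\Pi_1$. Suppose also that the laws of $n$ draws under the two priors are within $\frac14$ in total variation. Then every algorithm has, for some channels,*
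$$\mathbb E[\mathrm{Reg}_T]\ge\min\{KU\sqrt n/32,\ T\Delta/16\}.$$

*Proof.* Let $d=\lceil U\sqrt n\rceil$ and $\epsilon^2=U/(4\sqrt n)\le\frac14$. Reserve $d$ new coordinates, and draw independent uniform signs $\theta_{i,j}$.

Let $Q_i$ be the equal mixture of two channels. The first gives mass $(1\pm\epsilon\theta_{i,j})/(2d)$ to $\pm e_j$ for each new coordinate $j$. The second is drawn from $\Pi_0$, independently for each $i$. Since $d\epsilon^2\le U^2/2$, we have $\|w(Q_i)\|\le U$.

*Case 1: $\mathbb P(N_i\ge n)\ge\frac12$ for all $i$.* Let $S$ be the $j$-th coordinate of the sum of the first $s-1$ entries of stack $i$, where $s\le n$. At the $s$-th selection of $i$, the posterior mean of $\theta_{i,j}$ is $\hat\theta=\tanh(S\operatorname{artanh}\epsilon)$. The current feature adds no information about $\theta_{i,j}$, because its sign is uniform.

We have $\operatorname{artanh}\epsilon\le1.1\epsilon$ and $n\epsilon^2/d\le\frac14$. Therefore
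$$\mathbb E\hat\theta^2\le1.21\,\epsilon^2\Big(\frac n{2d}+\frac{n^2\epsilon^2}{4d^2}\Big)\le\frac14.$$
Each new coordinate appears with probability $1/(2d)$. So this selection contributes at least
$$\frac{\epsilon^2}2\,\mathbb E\big[\mathbb I_{N_i\ge s}(1-\hat\theta^2)\big]\ge\frac{\epsilon^2}8$$
to the second sum in (15). Summing over $s\le n$ and over $i$ gives $KU\sqrt n/32$.

*Case 2: $\mathbb P(N_i\ge n)<\frac12$ for some $i$.* For this kernel only, replace $\Pi_0$ by $\Pi_1$. Now $\mathbb P(N_i<n)\ge\frac14$. On that event, at least $T/2$ rounds use another kernel, whose risk is larger by at least $\Delta/2$. The first sum in (15) is therefore at least $T\Delta/16$. ∎

### D.2 Priors with $\Delta=\Omega(1/\sqrt n)$

Use a single coordinate, with $w=\frac14$ under $\Pi_0$ and $w=\frac14+\frac1{4\sqrt n}$ under $\Pi_1$. Then $\Delta\ge1/(8\sqrt n)$. The Kullback–Leibler divergence of $n$ draws is at most $1/15$. By Pinsker's inequality, the total variation distance is below $\frac14$.

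### D.3 Priors with $\Delta=\Omega(U^2/(n\ln^2U))$ for $U\ge2$

Let $k=\lceil2\log_2U\rceil$ and $m=U^2/128$. Markov's polynomial inequality states that $|p'(0)|\le2k^2\max_{[0,1]}|p|$ whenever $\deg p\le k$.

By the Hahn–Banach and Riesz theorems, some signed measure on $[0,1]$ of norm at most $2k^2$ represents $p\mapsto p'(0)$ on these polynomials. Its positive and negative parts have equal mass. Divide them by $k^2$ and add equal atoms at zero. This gives probability measures $\nu_1,\nu_0$ on $[0,1]$ with
$$\int u^l\,d(\nu_1-\nu_0)(u)=k^{-2}\,\mathbb I_{l=1},\qquad0\le l\le k.\tag{16}$$

For $a\in\{0,1\}$, the prior $\Pi_a$ generates a channel as follows.

1. Draw $d\sim\mathrm{Poisson}(m)$, conditioned on $d\le U^2/4$.
2. Give symbol $0$ weight $64n$. Give symbols $j=1,\dots,d$ weights $V_j/4$, where the $V_j\sim\nu_a$ are independent.
3. Represent the symbols by distinct uniformly random coordinates out of a large number $M$, each with an independent uniform sign.
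4. If $a=0$, spread an extra weight $m/(4k^2)$, called *noise*, uniformly over both signs of all unused coordinates.
5. Normalize the weights.

We have $\|w\|^2\le d+1\le U^2/2$, and the total weight is at most $65n$. The risk is zero under $\Pi_1$ and equals the probability of noise under $\Pi_0$. Hence $\Delta\ge m/(260k^2n)$.

It remains to bound the total variation distance. For large $M$, we may draw the noise coordinates without replacement, at a cost of $1/64$. The law of the $n$ draws is then determined by their partition into groups of equal coordinates, with noise draws as singletons. We therefore compare partitions.

Dropping the conditioning on $d$ costs at most $1/32$ for each prior, by Markov's inequality.

Next, give each symbol, and the noise, an independent Poisson count with mean equal to its weight. Shuffle all these draws and keep the first $n$. This produces the correct partition law unless there are fewer than $n$ draws. By Chebyshev's inequality for symbol $0$, that has probability at most $1/62$ under each prior.

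The count of symbol $0$ has the same law under both priors and is independent of the other counts. For $r\ge1$, let $\Phi_r$ be the number of other groups of size $r$. The $\Phi_r$ are independent Poisson variables with means
$$m\int e^{-u/4}\frac{(u/4)^r}{r!}\,d\nu_a(u)+\frac m{4k^2}\,\mathbb I_{a=0,\,r=1}.$$
The integrand equals $\sum_{l\ge r}(-1)^{l-r}\binom lr(u/4)^l/l!$. By (16), the noise cancels the difference in degree one, and degrees $2,\dots,k$ contribute no difference. The absolute differences of the means therefore sum to at most
$$m\sum_{l>k}2^{-l}/l!\le m2^{-k}\le1/128.$$
This sum bounds the total variation distance between the two Poisson vectors.

Altogether the distance is at most $\frac1{64}+\frac2{32}+\frac2{62}+\frac1{128}<\frac14$.

### D.4 The final regret

Let $n_*$ be the value in (2), and take $n=\lceil n_*\rceil$. By (3), Lemma 3 applies. The quantity $KU\sqrt{n_*}$ equals the larger of the last two terms of $\Psi$.

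- If $T\ge U^5K$, then $T/\sqrt{n_*}=KU\sqrt{n_*}$. Section D.2 gives regret $\Omega(KU\sqrt{n_*})$.
- If $T<U^5K$ and $U\ge2$, then $TU^2/n_*=KU\sqrt{n_*}$. Section D.3 gives regret $\Omega(KU\sqrt{n_*}/\ln^2U)$.
- If $T<U^5K$ and $U<2$, the same identity holds and $1/\sqrt n\ge U^2/(2n)$. Section D.2 again gives $\Omega(KU\sqrt{n_*})$.

For the term $U\sqrt T$, make all $K$ blocks of $x$ identical. The problem then has effectively one kernel, which is selected $T$ times. Case 1 of Lemma 3, with $n=T$, gives regret at least $U\sqrt T/32$. Taking the larger of the two lower bounds proves the theorem. ∎

## E Proof of Theorem 4

We use the following consequence of Bernstein's theorem on polynomial approximation of $|u|$ [20, 21]. For every $k\ge1$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and for which
$$\beta:=\int|u|\,d(\nu_1-\nu_0)(u)=\Omega(1/k).$$

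Let $d=\lfloor U^2\rfloor$, $k=\lceil\log_2(12d)\rceil$, $n=\lceil3T/(2K)\rceil$ and $\epsilon=\frac12\sqrt{d/n}\le\frac12$. Use the channels
$$Q_i(\pm e_j)=\frac{1\pm\epsilon\theta_{i,j}}{2d},\qquad j\le d,$$
with independent $\theta_{i,j}\sim\nu_0$.

Under the absolute loss, the smallest risk of any predictor based on $x^i$ is $r_i=1-\frac\epsilon d\sum_j|\theta_{i,j}|$. It is attained by the vector $(\mathrm{sign}\,\theta_{i,j})_j$, whose norm is at most $U$. Hence
$$\mathbb E[\mathrm{Reg}_T]\ge\mathbb E\sum_t\big(r_{I_t}-\min_ir_i\big).$$

Some kernel $i$ has $\mathbb EN_i\le T/K$, and so $\mathbb P(N_i\ge n)\le\frac23$. For this kernel, replace $\nu_0$ by $\nu_1$. We bound the resulting change in the law of the first $n$ entries of its stack.

Condition on the coordinates of these entries, and let $n_j$ of them lie on coordinate $j$. Their signs $z_a$ have density $\prod_a(1+\epsilon\theta_{i,j}z_a)$ with respect to uniform signs. In the difference of the two mixtures, the Fourier coefficients of degree at most $k$ vanish. Those of degree $l>k$ have absolute value at most $2\epsilon^l$.

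Use Parseval's identity, Jensen's inequality and $\mathbb E\binom{n_j}l\le(n/d)^l$. The total variation distance is at most
$$\sum_{j=1}^d\Big(\sum_{l>k}\mathbb E\binom{n_j}l\epsilon^{2l}\Big)^{1/2}\le d\,2^{-k}\le\frac1{12}.$$
So under the new prior, $\mathbb P(N_i<n)\ge\frac14$.

Since $U\ge C\ln K$, Hoeffding's inequality shows that, with probability at least $\frac78$, all $K$ averages $\frac1d\sum_j|\theta_{i',j}|$ are within $\beta/4$ of their means. With probability at least $\frac18$, both events hold. In that case at least $T/4$ rounds use a kernel whose risk exceeds $r_i$ by at least $\epsilon\beta/2$. Therefore
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{T\epsilon\beta}{64}=\Omega\Big(\frac{U\sqrt{KT}}{\ln U}\Big).\qquad∎$$
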